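# Optimal Welfare Guarantees for Federated Learning with Network Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model trading and sharing (MTS) framework for federated learning, each client trains a model, buys it, or abstains. Li, Luo, Luo and Huang gave a mechanism for this framework that supports a welfare-maximizing state with a balanced budget, under a curvature assumption on utility. Their mechanism can also have arbitrarily inefficient equilibria. We determine how much welfare can be guaranteed in *every* equilibrium, for arbitrary nonnegative utilities. Our first mechanism makes every pure Nash equilibrium efficient, and it balances the budget whenever a model is trained, in or out of equilibrium. For mixed and correlated equilibria, the optimal guarantee on every instance is exactly the best welfare obtainable when clients of the same type join independently with the same probability. Our second mechanism comes arbitrarily close to this value and balances the budget in every equilibrium realization. No MTS mechanism exceeds the value, even with unlimited subsidies.

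## 1 Introduction

Federated learning (FL) creates value only if enough clients accept the cost of training. A client's contribution depends on who else trains, and with heterogeneous data it can be negative. These network effects make welfare non-concave, so clients can settle in a poor outcome that nobody wants to leave alone.

Li *et al.* [1] introduced the MTS framework, in which payments from model buyers finance training. Their main theorem [1, Theorem 3] states that their SEMTS mechanism leads to a socially efficient state with a balanced budget. However, the efficient state need not be the only equilibrium. Example 1 below satisfies their assumptions and has a strict equilibrium with an arbitrarily small fraction of the optimal welfare. A platform cannot choose which equilibrium is played, which raises the following question.

**Key Question.** *How much welfare can a budget-balanced MTS mechanism guarantee in all of its equilibria?*

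We answer it within the original framework: three actions, one price for all buyers, one reward per client type, and no transfers to abstainers. Our contributions are as follows.

- *Efficiency of all pure equilibria.* Theorem 2 strengthens [1, Theorem 3] in three ways. It removes the curvature assumption, it covers every pure equilibrium, and it balances the budget at every state where a model is trained.
- *The exact guarantee for mixed and correlated equilibria.* Theorems 1 and 3 give matching upper and lower bounds on every instance. In particular, requiring budget balance in equilibrium does not lower the optimal guarantee.
- *The necessary reserve.* The second mechanism promises subsidies that are never paid in equilibrium. Their size is asymptotically optimal in the worst case.
- *Extensions.* Theorem 4 extends the exact guarantee to clients who choose how much data to contribute, a direction left open in [1]. It also covers private costs, under a profitability condition.

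Section 2 discusses earlier work and Section 3 gives the model. Section 4 contains the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Works

The closest work is [1]. Its extended version [2] adds an accuracy requirement, and its formulation keeps the curvature assumption, pure strategies, and a budget evaluated at equilibrium. Alkarmi *et al.* [3] implement the FL optimum in every Nash equilibrium with a balanced budget. They use concave utilities, personalized prices and vector-valued messages. Hasan [4] obtains a balanced, welfare-optimal stable coalition structure when surplus is a sum of pairwise terms. In contrast, we allow arbitrary network effects and use only the three MTS actions and a single price.

Outside FL, Segal [5] and Winter [6] study how discriminating between agents removes bad equilibria, and Brustle *et al.* [7] study the cost of anonymous contracts to a principal. Steering play by payments that are never made is a classical idea [8, 9]. Our first mechanism combines a forcing contract with a small bonus for failure, as in Tabarrok [8].

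Our second mechanism uses the principle of guaranteed utilities due to Csóka [10]: if each agent can secure a share of a target, every equilibrium meets the target. The Shapley-type transfers in [10] would generally charge different buyers different prices, and they need not leave abstainers at zero. Our construction obtains such guarantees under both MTS restrictions. Using small mixing probabilities and large transfers to obtain balance goes back to Legros and Matthews [11]. Our upper bounds use the symmetry argument of Nash [12] and a shared constraint as in Rosen [13].

## 3 System Model and Problem Formulation

### 3.1 Heterogeneous Clients

There are $N\ge2$ clients of $I$ types. Type $i$ has $N_i\ge1$ clients, each with data size $D_i$ and training cost $C_i\ge0$. Write $\mathbf N=(N_1,\dots,N_I)$, let $e_i$ be the $i$th unit vector, and let $|K|=\sum_iK_i$.

If $K_i$ clients of each type $i$ train, the model is worth $u(K)$ to each client who obtains it. In [1], $u(K)=U(\epsilon(K))$, where

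$$\epsilon(K)=\frac{d\gamma^2}{|K|^2}\sum_i\frac{K_i}{D_i}+\frac{|K|-1}{|K|}\sigma^2. \tag{1}$$

Here $d$ is the feature dimension, $\gamma^2$ the data variance and $\sigma^2$ the client variance. That paper assumes that $U$ is non-increasing and satisfies $(\epsilon-\sigma^2)U''+2U'\ge0$. **We assume only that $u\ge0$ and $u(0)=0$.**

### 3.2 The MTS Framework

Each client abstains ($A$), joins training ($J$), or buys the model ($B$). A client who does not abstain is *active*. A *state* is a pair $(K,M)$ with $0\le K\le M\le\mathbf N$, where $K$ counts participants and $M$ counts active clients by type. Its welfare is

$$W(K,M)=|M|\,u(K)-\sum_iK_iC_i .$$

Put $W(K)=W(K,\mathbf N)$ and $W^*=\max_KW(K)$. Since $u\ge0$, we have $W(K,M)\le W(K)$. A state is *efficient* if its welfare is $W^*$.

A *mechanism* assigns to each state a price $p$ and rewards $r_i$. As in [1, Problem 1], their signs are unrestricted and the platform knows the instance. Abstainers receive $0$. Buyers and type-$i$ participants receive, respectively,

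$$b=u(K)-p,\qquad j_i=u(K)-C_i+r_i .$$

We specify mechanisms through $b$ and $j_i$, which determine $p$ and $r_i$. The platform's *deficit* is

$$\Delta=\sum_iK_ir_i-(|M|-|K|)p=\sum_iK_ij_i+(|M|-|K|)b-W(K,M). \tag{2}$$

Thus the clients' payoffs sum to $W+\Delta$. A state is *balanced* if $\Delta=0$. The mechanism's *reserve* is its largest deficit over all states.

### 3.3 The Mechanism Design Problem

We consider pure Nash, mixed Nash and correlated equilibria. A correlated equilibrium is a distribution over action profiles under which no client gains by replacing a recommended action with another action. Every Nash equilibrium is a correlated equilibrium.

**Problem 1.** Maximize the expected welfare of the worst equilibrium, subject to balance at every state that has positive probability in some equilibrium.

SEMTS does not solve this problem, even for pure equilibria.

**Example 1.** Take two types with one client each, $U\equiv5$, $C=(1,9)$, and $D_1,D_2>d\gamma^2/\sigma^2$. The assumptions of [1] hold and $W^*=9$. In this regime SEMTS gives each active client $\max\{0,W(K)/2\}$. If client 1 buys and client 2 joins, both receive $1/2$, and every unilateral deviation yields $0$. This is a strict equilibrium with welfare $1$. As $C_2\uparrow10$, it remains strict and its welfare tends to zero.

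## 4 Mechanism Design with Network Effects

We first bound what any mechanism can achieve, and then give mechanisms that meet the bounds.

### 4.1 Limits of the MTS Framework

For $q\in[0,1]^I$, define

$$F(q)=\mathbb E\,W(K)\ \text{ for independent }K_i\sim\mathrm{Bin}(N_i,q_i),\qquad W^\circ=\max_qF(q).$$

Then $0\le W^\circ\le W^*$.

**Theorem 1.** *Consider any mechanism, balanced or not.*

1. *It has a mixed Nash equilibrium with expected welfare at most $W^\circ$.*
2. *Suppose its reserve is at most $R$. Let $t\in(0,N)$ be such that $F(q)<-R$ whenever $\sum_iN_iq_i=t$. Then it has a mixed Nash equilibrium with expected welfare at most $F(q)$ for some $q$ with $\sum_iN_iq_i<t$.*

Part 1 is the cost of treating identical clients identically. Part 2 is a cold-start obstruction. If welfare is very negative at intermediate participation levels, a small reserve cannot remove the equilibria below those levels.

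Under the error model (1), the first cost is small when many clients train.

**Proposition 1.** *Let $u(K)=U(\epsilon(K))$ for $K\ne0$, where $U$ is $L$-Lipschitz on the attainable errors. Let $K^*$ maximize $W$, with $k=|K^*|\ge1$, and put $\alpha=\max_i|d\gamma^2/D_i-\sigma^2|$. Then*

$$\frac{W^*-W^\circ}{N}\le \frac{10L\alpha}{k^{3/2}}+u(K^*)e^{-k/8}.$$

Splitting $W(K,M)$ equally among active clients balances every state. Because clients can abstain, it gives nonnegative expected welfare in every equilibrium. This rule settles the pure problem when $W^*=0$, where universal abstention is an equilibrium. It also settles the mixed and correlated problems when $W^\circ=0$. We now treat the remaining cases.

### 4.2 Efficiency in Every Pure Equilibrium

Suppose $W^*>0$. Let $K^*$ be a maximizer of $W$ with the fewest participants, and put $a=W^*/N$. Call a state *on track* if $M=\mathbf N$ and $K\le K^*$.

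**Mechanism 1 (Target Enforcement).** Fix $0\le\delta<W^*$ and $H>\max_{K,M}|W(K,M)|$.

- **(a)** If $K=0$, each buyer receives $\delta/N$.
- **(b)** If $K\ne0$ and the state is on track, each participant receives $a$. The buyers, if any, split $W(K)-|K|a$ equally.
- **(c)** If $K\neq 0$, $K\ne M$ and the state is not on track, each buyer receives $H$. The participants split $W(K,M)-(|M|-|K|)H$ equally.
- **(d)** If $K=M\ne0$ and the state is not on track, the participants split $W(K,M)$ equally.

**Theorem 2.** *Mechanism 1 balances every state with $K\ne0$ and has reserve $\delta$. Every profile with state $(K^*,\mathbf N)$ is a Nash equilibrium and gives each client $W^*/N$. Moreover:*

1. *If $\delta>0$, every pure Nash equilibrium is efficient. From any inefficient profile, some sequence of at most $2N+2$ strictly profitable unilateral moves reaches $(K^*,\mathbf N)$.*
2. *If $\delta=0$, every state is balanced, and every pure Nash equilibrium with $K\ne0$ is efficient.*

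*If $u(e_i)\le C_i$ for all $i$, universal abstention is an equilibrium of every mechanism with zero reserve. Hence the arbitrarily small reserve in part 1 cannot be removed in general.*

### 4.3 The Optimal Guarantee in Mixed and Correlated Equilibria

To match Theorem 1, we give each type-$i$ client a safe strategy: join with probability $q_i$ and buy otherwise. Rewards make the expected payoff of this strategy independent of who else trains. The price then balances the budget.

**Mechanism 2 (Guaranteed Shares).** Fix $\delta>0$ and $q\in(0,1]^I$ with $F(q)>0$. For each $M\ne0$, let $F_M=\mathbb E\,W(K,M)$ for independent $K_i\sim\mathrm{Bin}(M_i,q_i)$. Set

$$z_M=\begin{cases}0,&F_M>0,\\ \delta-F_M,&F_M\le0,\end{cases}\qquad a_M=\frac{F_M+z_M}{|M|}>0 .$$

For fixed $M$, define payoffs in order of increasing $|K|$ by

$$j_i(K,M)=\frac{a_M-(1-q_i)\,b(K-e_i,M)}{q_i}\qquad(K_i\ge1), \tag{3}$$

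$$b(K,M)=\frac{W(K,M)+z_M-\sum_{i:K_i\ge1}K_i\,j_i(K,M)}{|M|-|K|}\qquad(K\ne M). \tag{4}$$

When $K=M$ there is no buyer, so no price is available to balance the budget. The construction works because this last equation holds automatically.

**Lemma 1.** *Under Mechanism 2, $\Delta(K,M)=z_M$ for every $K\le M$, including $K=M$.*

**Theorem 3.** *In every correlated equilibrium of Mechanism 2:*

1. *with probability one, nobody abstains and the budget is exactly balanced;*
2. *each client's expected payoff is at least $F(q)/N$, and expected welfare is at least $F(q)$.*

*The reserve is at most $\delta+\sum_iN_iq_iC_i$. Consequently, on every instance,*

$$\sup_{\text{mechanisms}}\ \min_{\text{equilibria}}\ \mathbb E\,W=W^\circ. \tag{5}$$

*Identity (5) holds for both mixed Nash and correlated equilibria, with or without the balance constraint of Problem 1. The supremum is attained if $F$ has a maximizer in $(0,1]^I$.*

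We can also say exactly when full efficiency is compatible with mixed strategies.

**Corollary 1.** *The following are equivalent.*

1. *Some maximizer $K$ of $W$ has $K_i\in\{0,N_i\}$ for every $i$.*
2. *Some mechanism has a profile of strictly dominant actions whose state is efficient and balanced.*
3. *Some mechanism has expected welfare $W^*$ in every mixed Nash equilibrium.*
4. $W^\circ=W^*$.

Mechanism 2 can need a much larger reserve than Mechanism 1. This is unavoidable.

**Corollary 2.** *Take one type with $N\ge4$ and cost $C>0$. Let $u(N)=2C$ and $u(K)=0$ for $K<N$. Mechanism 2 guarantees $W^*=NC$ with reserve at most $NC+\delta$. Every mechanism with reserve below $(N-\ln N-2)C$ has a mixed Nash equilibrium with expected welfare at most zero.*

### 4.4 Partial Contributions and Private Costs

*Partial contributions.* Suppose a participant also chooses an observable contribution level from a finite set. Costs and rewards may depend on type and level. Model utility is any nonnegative function of the participant counts by type and level, and is zero without participants. There is still one price. Define $F(q,\nu)$ as before, with type-$i$ participants drawing their levels independently from a distribution $\nu_i$.

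*Private costs.* Suppose instead that costs are private and independent. A type-$i$ client's cost has distribution $G_i$ on $[0,\bar C_i]$, with quantile function $G_i^{-1}$. With $K$ binomial as before, put

$$\Gamma_i(x)=\int_0^xG_i^{-1}(\tau)\,d\tau,\qquad \widetilde F(q)=N\,\mathbb E\,u(K)-\sum_iN_i\Gamma_i(q_i).$$

**Theorem 4.**

1. *With partial contributions, (5) holds with $\max_{q,\nu}F(q,\nu)$ in place of $W^\circ$.*
2. *With private costs, every mechanism has a Bayes–Nash equilibrium with expected welfare at most $\max\widetilde F$. Conversely, suppose $q\in(0,1]^I$ satisfies*
$$N\,\mathbb E\,u(K)>\sum_iN_iq_i\bar C_i. \tag{6}$$
*Use the prices and rewards of Mechanism 2 for the costs $\bar C_i$. Then every Bayes–Nash equilibrium is balanced almost surely and has expected welfare at least $\widetilde F(q)$.*

By continuity, the optimal guarantee with private costs is $\max\widetilde F$ whenever some maximizer satisfies (6).

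## 5 Numerical Illustration

The table gives the payoffs in Example 1 when neither client abstains.

| Actions of clients 1, 2 | $(B,B)$ | $(J,B)$ | $(B,J)$ | $(J,J)$ |
|---|---|---|---|---|
| Welfare | 0 | 9 | 1 | 0 |
| SEMTS | 0, 0 | 4.5, 4.5 | 0.5, 0.5 | 0, 0 |
| Mechanism 1, $H=10$ | $\delta/2,\ \delta/2$ | 4.5, 4.5 | 10, −9 | 0, 0 |
| Mechanism 2, $q=(1,1/9)$ | 0, 0 | 4, 5 | −35, 36 | 4, −4 |

Both new mechanisms remove the inefficient equilibrium $(B,J)$.

For an instance with $W^\circ<W^*$, take three identical clients with $U\equiv4$ and $C=3$. Then $W^*=9$, while $F(q)=12(1-(1-q)^3)-9q$ has maximum $6$ at $q=1/2$. When everyone is active, Mechanism 2 gives buyers $0,\,2.5,\,3$ at $K=0,1,2$, and participants $4,\,1.5,\,1$ at $K=1,2,3$. Every $F_M$ is positive, so every state is balanced. Every correlated equilibrium has expected welfare at least $6$, and no subsidy can improve this guarantee.

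## 6 Conclusion

The optimal welfare guarantee in the MTS framework is $W^*$ for pure equilibria and $W^\circ$ for mixed or correlated equilibria. Both hold for arbitrary network effects, with exact budget balance in equilibrium.

The two guarantees use different mechanisms. Both can use negative prices, and the transfers of Mechanism 2 can be very large at states that are unlikely under $q$. We have not addressed bounded transfers, efficient computation of $K^*$ and $q$ for many types, or private costs when (6) fails.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $x=(x_i)_i$ assign a distribution on $\{A,J,B\}$ to each type, and put $q_i=x_i(J)$. If clients play independently according to $x$, then $W(K,M)\le W(K)$ gives

$$\mathbb E_xW\le F(q). \tag{7}$$

Let $v_i(y_i,x)$ be the expected payoff of a type-$i$ client who plays $y_i$ while all others follow $x$. It is continuous, and linear in $y_i$. For $t\in(0,N]$, the set

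$$X_t=\Big\{x:\sum_iN_ix_i(J)\le t\Big\}$$

is nonempty, compact and convex. The correspondence

$$x\mapsto\arg\max_{y\in X_t}\sum_iN_iv_i(y_i,x)$$

has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $x\in X_t$.

For $t=N$ the constraint is vacuous, so each $x_i$ is a best response. Hence $x$ is a Nash equilibrium, and (7) proves part 1.

For part 2, use the given $t$. Replacing any $x_i$ by $A$ stays in $X_t$, so $v_i(x_i,x)\ge0$. By (2) and (7),

$$0\le\sum_iN_iv_i(x_i,x)=\mathbb E_x(W+\Delta)\le F(q)+R.$$

The hypothesis therefore forces $\sum_iN_iq_i<t$. We can now move any $x_i$ slightly toward any action while staying in $X_t$. By linearity, no action is better than $x_i$. Thus $x$ is a Nash equilibrium, and (7) applies. ∎

### A.2 Proof of Proposition 1

Put $\alpha_i=d\gamma^2/D_i-\sigma^2$, $X=|K|$ and $Y=\sum_i\alpha_iK_i$. Then (1) reads $\epsilon(K)=\sigma^2+Y/X^2$.

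Take $q_i=K_i^*/N_i$, so the expected training cost equals the cost of $K^*$. We have $\mathbb EX=k$ and $\mathbb EY=y:=\sum_i\alpha_iK_i^*$, with $|y|\le\alpha k$. Also $\operatorname{Var}X\le k$ and $\operatorname{Var}Y\le\alpha^2k$.

When $X\ge k/2$, we have $(X+k)/X^2\le6/k$, and so

$$|\epsilon(K)-\epsilon(K^*)|\le\frac{|Y-y|}{X^2}+\frac{|y|\,|X-k|\,(X+k)}{X^2k^2}\le\frac{4|Y-y|+6\alpha|X-k|}{k^2}.$$

The last expression has expectation at most $10\alpha k^{-3/2}$. The event $X<k/2$ has probability at most $e^{-k/8}$ by the Chernoff bound, and on it the utility loss is at most $u(K^*)$. Adding the two contributions bounds $(W^*-F(q))/N$ as claimed. ∎

### A.3 Proof of Theorem 2

In cases (b)–(d), payoffs sum to $W(K,M)$. This includes case (b) without buyers, where $K=K^*=\mathbf N$. In case (a), the deficit is $|M|\delta/N$. This proves the budget claims.

We use three facts.

- At an on-track state with $K\ne K^*$, buyers receive less than $a$. For $K=0$ this follows from $\delta<W^*$. Otherwise $|K|<|K^*|$, so $W(K)<Na$.
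- In case (c), participants receive a negative payoff.
- In case (d), participants receive less than $H$.

At $(K^*,\mathbf N)$, everyone receives $a>0$. A participant who switches to buying receives less than $a$. A buyer who joins receives either a negative payoff or $W(\mathbf N)/N\le a$. An abstainer receives $0$. Hence the profile is an equilibrium.

Let $\delta>0$. We construct the improving paths in three steps.

*Step 1: on-track states.* If $K\ne K^*$, choose $i$ with $K_i<K_i^*$. A type-$i$ buyer joins and raises its payoff to $a$, and the state stays on track. At most $N$ such moves reach $K^*$.

*Step 2: cases (a) and (c) with $M\ne\mathbf N$.* The participants switch to buying one at a time. Each moves from a negative payoff to $H$ or $\delta/N$. The abstainers then buy, each gaining $\delta/N$. At most $N$ moves reach the on-track state $(0,\mathbf N)$.

*Step 3: all other inefficient states.* At most two moves lead to a state covered by Step 1 or Step 2.

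- In case (c) with $M=\mathbf N$, a participant gains by abstaining. A buyer remains, so Step 2 applies.
- In case (d) with $M\ne\mathbf N$ and $|K|\ge2$, a participant switches to buying and receives $H$. Step 2 applies.
- In case (d) with $K=\mathbf N$, each client receives $W(\mathbf N)/N<a$. Let a type-$i$ client switch to buying. If the new state is on track, then $\mathbf N-e_i\le K^*\ne\mathbf N$. Hence $K^*=\mathbf N-e_i$ and the client receives $a$. Otherwise it receives $H$, and the first item applies.
- In case (d) with $|K|=1$, choose an abstainer. If buying leads to a state that is not on track, it buys and receives $H$. Step 2 or the first item then applies. Otherwise $N=2$ and $K^*\in\{K,\mathbf N\}$. The abstainer buys or joins accordingly, reaches $(K^*,\mathbf N)$, and receives $a$.

This proves part 1. If $\delta=0$, the first move above is still strictly profitable at every inefficient state with $K\ne0$. This proves part 2.

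Finally, under zero reserve, (2) gives a lone buyer at most $0$ and a lone type-$i$ participant at most $u(e_i)-C_i$. If these are all nonpositive, universal abstention is an equilibrium. ∎

### A.4 Proof of Lemma 1

Fix a set of active clients with counts $M$. Consider a type-$i$ member, and let $K'$ count the participants among the other members. Equation (3) says that

$$q_i\,j_i(K'+e_i,M)+(1-q_i)\,b(K',M)=a_M. \tag{8}$$

Let all members independently play their safe strategies. Conditioning on the others and applying (8), each member has expected payoff $a_M$. By (2),

$$\mathbb E\Delta=|M|a_M-F_M=z_M.$$

By (4), $\Delta(K,M)=z_M$ for every $K\ne M$. The remaining event $K=M$ has probability $\prod_iq_i^{M_i}>0$. Hence $\Delta(M,M)=z_M$ too. ∎

### A.5 Proof of Theorem 3

Fix any actions of the other clients. Joining and buying produce the same active counts $M$. By (8), the safe strategy earns $a_M>0$ in expectation, so it strictly dominates abstention.

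Suppose a correlated equilibrium recommended $A$ to some client with positive probability. Conditional on that recommendation, the safe strategy would have positive expected payoff. At least one of $J$ and $B$ would then be a profitable deviation, a contradiction. So $M=\mathbf N$ almost surely. Since $F_{\mathbf N}=F(q)>0$, Lemma 1 gives $\Delta=0$ almost surely.

A client who ignores its recommendation and plays the safe strategy therefore earns $a_{\mathbf N}=F(q)/N$. Its equilibrium payoff is at least this much. Summing over clients and using (2) gives $\mathbb EW\ge F(q)$.

The reserve bound follows from Lemma 1 and $F_M\ge-\sum_iM_iq_iC_i$.

Theorem 1 gives the upper bound in (5) for both equilibrium notions, without any balance constraint. If $W^\circ=0$, equal splitting attains it. If $W^\circ>0$, continuity of $F$ gives $q\in(0,1]^I$ with $F(q)$ positive and arbitrarily close to $W^\circ$. Mechanism 2 then gives the lower bound. It attains the bound when $q$ is a maximizer. ∎

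### A.6 Proofs of the Corollaries

*Corollary 1.* Statement 2 implies statement 3, and statement 3 implies statement 4 by Theorem 1.

Assume statement 4, and take $q$ with $F(q)=W^*$. Every $K$ with positive probability under $q$ maximizes $W$. One such vector has $K_i=N_i$ when $q_i>0$ and $K_i=0$ otherwise. This gives statement 1.

Assume statement 1, with maximizer $K$. If $W^*=0$, give every active client $-1$, so abstention is strictly dominant. Otherwise put $a=W^*/N$, $k=|K|$ and $\eta=a/(2N)$. At every state, use the constant payoffs

$$b=a-\eta k>0,\qquad j_i=\begin{cases}b+\eta N,&\text{if the maximizer has }K_i=N_i,\\0,&\text{otherwise.}\end{cases}$$

Joining is strictly dominant for the first group of types, and buying for the second. The resulting payoffs sum to $Nb+k\eta N=W^*$. This gives statement 2. ∎

*Corollary 2.* Here $F(q)=NC(2q^N-q)$. Theorem 3 with $q=1$ gives the first claim.

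For the second, put $q_0=1-(\ln N)/N$. Since $q_0^N\le1/N$,

$$F(q_0)\le-(N-\ln N-2)C<0.$$

Theorem 1(2) with $t=Nq_0$ gives an equilibrium with expected welfare at most $F(q)$ for some $q<q_0$. Since $F$ is convex and $F(0)=0$, we have $F(q)\le0$. ∎

### A.7 Proof of Theorem 4

*Part 1.* The argument for Theorem 1(1) applies to any finite action sets and gives the upper bound.

For the lower bound, fix $\nu$ and $q\in(0,1]^I$ with $F(q,\nu)>0$. Average the utility and costs over levels drawn from $\nu$. This gives an instance of the basic model. Let $b$ and $j_i$ be the payoffs of Mechanism 2 for that instance.

Consider a profile with participant set $S$. For $T\subseteq S$, let $g(T)$ be the expected welfare when members of $T$ keep their levels and members of $S\setminus T$ redraw theirs from $\nu$. As in [10], let $\phi_n$ be the average over orderings of $S$ of

$$g(P\cup\{n\})-g(P),$$

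where $P$ is the set of predecessors of $n$. Give buyers payoff $b$, and give a type-$i$ participant $n$ payoff $j_i+\phi_n$. By symmetry, $\phi_n$ depends only on the counts and on $n$'s type and level, so this is a valid mechanism.

The corrections sum to $g(S)-g(\emptyset)$, which is actual welfare minus averaged welfare. Hence the deficit is still $z_M$. If $n$ draws its level from $\nu_i$, each difference $g(P\cup\{n\})-g(P)$ has mean zero, whatever the others do. The safe strategy, with levels drawn in this way, therefore still earns $a_M$. The proof of Theorem 3 now applies, including its treatment of a zero optimal guarantee.

*Part 2.* Represent each cost as $G_i^{-1}(\tau)$, where $\tau$ is private and uniform on $[0,1]$. A strategy that joins with probability $x$ has expected cost at least $\Gamma_i(x)$. Equality holds if it joins exactly when $\tau\le x$.

For the upper bound, use A.1 with $t=N$. Replace $v_i(y_i,x)$ by the expected payoff before training costs, minus $\Gamma_i(y_i(J))$. This is continuous and concave in $y_i$, so a fixed point $x$ exists. Let each client join when $\tau\le x_i(J)$, and otherwise buy or abstain in the proportions given by $x_i$. These strategies are mutual best responses. Their expected welfare is at most $\widetilde F(q)$ for $q_i=x_i(J)$.

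For the lower bound, (6) says that $F(q)>0$ for the costs $\bar C_i$, so Mechanism 2 is defined. A participant with cost $c$ receives $j_i+\bar C_i-c\ge j_i$. By (8), abstention is strictly dominated for every cost. Thus nobody abstains in equilibrium, and the budget is balanced almost surely.

A client can deviate to joining when $\tau\le q_i$ and buying otherwise. This choice is independent of the others' actions. By (8), it earns

$$a_{\mathbf N}+q_i\bar C_i-\Gamma_i(q_i).$$

Equilibrium payoffs are at least these amounts, which sum over clients to $\widetilde F(q)$. Since the budget is balanced, expected welfare is at least $\widetilde F(q)$. ∎
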